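\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Convergence Rate\\ of the VISTA Video Completion Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maps of the ionospheric total electron content (TEC) have large gaps, which the VISTA algorithm of Sun et al.\ fills by alternating ridge regressions. Its main guarantee is an $O(1/K)$ rate of convergence. The existing proof, like the one for softImpute-ALS before it, passes through majorizing surrogates, a monotonicity theorem and a Taylor expansion at the minimizer of each surrogate. In this paper, we obtain the same rate, with the same constants, from the update formula alone. Expanding the squares in the objective and substituting that formula gives the exact decrease at every update. Monotonicity, the rate and the stationarity of limit points all follow from this identity. A small example shows that the constants cannot be lowered. The proof covers softImpute-ALS as a special case.
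\end{abstract}

\section{Introduction}

\subsection{Introduction to VISTA}

Free electrons in the ionosphere delay satellite navigation signals, and TEC maps are used to correct for the delay. The maps are built from ground receivers, so most pixels over the oceans are unobserved. Sun, Hua, Ren, Zou, Sun and Chen \cite{sun} proposed to complete a whole sequence of maps jointly. Their method, Video Imputation with SoftImpute, Temporal smoothing and Auxiliary data (VISTA), factorizes each frame and pulls it toward the adjacent frames and toward a smooth auxiliary map.

\subsection{The Convergence Rate Problem}

Let $X_1,\dots,X_T$ be real $m\times n$ matrices, with $X_t$ observed on an index set $\Omega_t$, and let $Y_1,\dots,Y_T$ be complete auxiliary matrices of the same size. The projection $P_t$ sets the entries outside $\Omega_t$ to zero, and $P_t^\perp$ sets those inside $\Omega_t$ to zero. All norms and inner products are Frobenius. For factors $A_t\in\mathbb R^{m\times r}$ and $B_t\in\mathbb R^{n\times r}$, write $M_t=A_tB_t^\top$. Given $\lambda_1,\lambda_2,\lambda_3\ge0$, the objective is
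\begin{equation}\label{eq:F}
\begin{split}
F={}&\frac12\sum_{t=1}^T\|P_t(X_t-M_t)\|^2+\frac{\lambda_1}{2}\sum_{t=1}^T\big(\|A_t\|^2+\|B_t\|^2\big)\\
&+\frac{\lambda_2}{2}\sum_{t=2}^T\|M_t-M_{t-1}\|^2+\frac{\lambda_3}{2}\sum_{t=1}^T\|Y_t-M_t\|^2 .
\end{split}
\end{equation}
When $T=1$ the temporal term is absent, and we take $\lambda_2=0$.

The main theorem on VISTA is \cite[Theorem 2.3]{sun}. It gives explicit $O(1/K)$ bounds on the smallest change, over $K$ iterations, in the objective, in the factors and in the fitted frames. Our aim is a simpler proof of all three bounds. No result from the literature is used in the proof.

\subsection{Literature Review on Convergence Proofs}\label{sec:lit}

The closest earlier work is the analysis of softImpute-ALS by Hastie, Mazumder, Lee and Zadeh \cite[Theorems 3 and 4, Lemma 2, Corollary 1]{hastie}. It treats the case $T=1$, $\lambda_2=\lambda_3=0$, and \cite{sun} adapts it to \eqref{eq:F}. Both proofs work with a surrogate objective. For a candidate value $A'$ of $A_t$, with the other factors fixed, the surrogate is
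\begin{equation}\label{eq:Q}
\tilde Q(A')=F(A')+\tfrac12\|P_t^\perp((A_t-A')B_t^\top)\|^2
\end{equation}
up to an additive constant, and there is a matching surrogate for $B_t$. One shows that $\tilde Q$ majorizes $F$, that it touches $F$ at $A_t$, and that the update minimizes it. This gives monotonicity. A second-order Taylor expansion of $\tilde Q$ at its minimizer then bounds the decrease from below.

General treatments of block descent and block majorization \cite{xuyin,bsum,hien} also start from the minimizing property of the update. Applied with a scalar modulus of strong convexity, that approach bounds the change in the factors, but gives a weaker constant than \cite{sun} for the change in the frames.

We borrow a different and older idea. For a quadratic energy, the effect of one step of a linear iteration can be computed exactly from the equation defining the step. This calculation underlies the Ostrowski--Reich theorem on Gauss--Seidel and over-relaxation \cite{reich,ostrowski}. In low-rank completion without penalties, exact identities for the residual appear in \cite{wen} and \cite[Lemma 4.2]{tmac}. It is also known that filling in missing entries is a gradient step \cite{tuzhilina}, and that factor updates of this kind are preconditioned corrections by the residual \cite{tanner,saul}. Our contribution is to carry out the classical calculation for \eqref{eq:F}, where it replaces the whole surrogate argument.

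\section{Methodology}

Section~\ref{sec:alg} writes the algorithm as a pair of linear equations. Section~\ref{sec:theory} states the identity and its consequences, whose proofs are in the Supplement.

\subsection{Description of the Algorithm}\label{sec:alg}

Let $N_t=\{s:1\le s\le T,\ |s-t|=1\}$ be the set of frames adjacent to $t$, and put
\[
c_t=1+\lambda_2|N_t|+\lambda_3,\qquad \kappa=1+\lambda_2+\lambda_3,
\]
so that $c_t\ge\kappa$. The weighted label of frame $t$ is
\begin{equation}\label{eq:Z}
Z_t=P_t(X_t)+P_t^\perp(M_t)+\lambda_2\sum_{s\in N_t}M_s+\lambda_3Y_t .
\end{equation}
One iteration updates $A_1,\dots,A_T,B_1,\dots,B_T$ in this order. The new value $A_t^+$ or $B_t^+$ solves
\begin{equation}\label{eq:update}
A_t^+\big(c_tB_t^\top B_t+\lambda_1I\big)=Z_tB_t
\qquad\text{or}\qquad
B_t^+\big(c_tA_t^\top A_t+\lambda_1I\big)=Z_t^\top A_t ,
\end{equation}
where all other matrices, including $Z_t$, are evaluated at the most recent factors.

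These are the closed-form updates of \cite[Algorithm 1]{sun}.\footnote{The arXiv version prints the $r\times r$ inverse to the left of $Z_tB_t$ and $Z_t^\top A_t$. The dimensions require it to be on the right. The thresholding step that ends Algorithm 1 comes after the loop and does not affect the iterates.} For $\lambda_1>0$ the solution is unique. For $\lambda_1=0$ a solution still exists, because a matrix $B$ has the same row space as $B^\top B$, and any solution may be chosen. The starting point is arbitrary.

\subsection{Theoretical Properties of the Algorithm}\label{sec:theory}

Let $A_t^{(k)},B_t^{(k)}$ be the factors at the start of iteration $k\ge1$. Write $F_k$ for the objective there and $\Delta_k=F_k-F_{k+1}$ for the descent. We measure the change in the factors and in the frames by
\begin{align*}
\alpha_k&=\sum_{t=1}^T\Big(\|A_t^{(k)}-A_t^{(k+1)}\|^2+\|B_t^{(k)}-B_t^{(k+1)}\|^2\Big),\qquad
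\beta_k=\sum_{t=1}^T\delta_{k,t},\\
\delta_{k,t}&=\|(A_t^{(k)}-A_t^{(k+1)})(B_t^{(k)})^\top\|^2+\|A_t^{(k+1)}(B_t^{(k)}-B_t^{(k+1)})^\top\|^2 .
\end{align*}
Let $\delta_{k,t}^\perp$ be defined like $\delta_{k,t}$, with $P_t^\perp$ applied inside both norms. The first result evaluates the descent exactly.

\begin{theorem}\label{thm:identity}
No update increases $F$, and for every $k\ge1$,
\begin{equation}\label{eq:identity}
2\Delta_k=\lambda_1\alpha_k+\sum_{t=1}^T\big(c_t\,\delta_{k,t}+\delta_{k,t}^\perp\big).
\end{equation}
\end{theorem}

Section~\ref{pf:identity} gives the proof.

This contains the monotonicity statement \cite[Theorem 2.1]{sun}. Discarding the terms $\delta^\perp_{k,t}$ leaves the lower bound \cite[Theorem 2.2]{sun}, so the slack in that bound comes entirely from the movement of the imputed entries. Since $F_k$ is nonnegative and non-increasing, it has a limit $f^\infty$. We can now state the main theorem.

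\begin{theorem}\label{thm:rate}
Let $K\ge1$ and $\varepsilon_K=(F_1-f^\infty)/K$. Then
\begin{equation}\label{eq:rate0}
\min_{1\le k\le K}\Delta_k\le\varepsilon_K .
\end{equation}
Suppose also that, for all $t$ and $k$, the eigenvalues of $(A_t^{(k)})^\top A_t^{(k)}$ and $(B_t^{(k)})^\top B_t^{(k)}$ lie in $[l^L,l^U]$, where $l^L\ge0$ and $\kappa l^L+\lambda_1>0$. Then
\begin{equation}\label{eq:rate1}
\min_{1\le k\le K}\alpha_k\le\frac{2}{\kappa l^L+\lambda_1}\,\varepsilon_K,
\qquad
\min_{1\le k\le K}\beta_k\le\frac{2\,l^U}{\kappa l^U+\lambda_1}\,\varepsilon_K .
\end{equation}
A single index $k\le K$ satisfies all three bounds.
\end{theorem}

Section~\ref{pf:rate} gives the proof.

These are the three inequalities of \cite[Theorem 2.3]{sun}, with the same constants. That theorem assumes $l^L>0$, which implies our condition. If $\lambda_1>0$, the eigenvalue assumption always holds with $l^L=0$ and $l^U=2F_1/\lambda_1$, since every factor has squared norm at most $2F_k/\lambda_1\le 2F_1/\lambda_1$. For softImpute-ALS, the existence of a finite $l^U$ was already noted in \cite{hastie}.

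The last result is not needed for the rate. It is stated without proof as \cite[Theorem 2.4]{sun}, following \cite[Theorem 5]{hastie}, and we include it because it now takes only a few lines.

\begin{theorem}\label{thm:limit}
If $\lambda_1>0$, the iterates are bounded and $\nabla F=0$ at each of their limit points. At such a point, every factor is the unique minimizer of its surrogate \eqref{eq:Q}.
\end{theorem}

Section~\ref{pf:limit} gives the proof. As in \cite{sun,hastie}, a limit point is not claimed to be a global minimizer.

\section{Examples and Comparison}

\subsection{Two Numerical Examples}

Both examples have $m=n=r=1$ and can be checked by hand.

\begin{enumerate}
\item \emph{The constants are sharp.} Let $T=2$, with both entries observed, $X_1=X_2=1+\lambda_1$ and $Y_1=Y_2=1$. Start from $A_1=-1$ and $A_2=B_1=B_2=1$. Then $Z_1=\kappa+\lambda_1$, the first update sets $A_1=1$, and no factor moves again. Hence $l^L=l^U=1$ is admissible, $\alpha_1=\beta_1=4$, and $\Delta_1=\varepsilon_1=2(\kappa+\lambda_1)$. At $K=1$, all three bounds of Theorem~\ref{thm:rate} are equalities, for every choice of $\lambda_1,\lambda_2,\lambda_3$.

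\item \emph{Missing entries add to the descent.} Let $T=1$, with the entry missing, $\lambda_1=1$ and $\lambda_2=\lambda_3=0$. Start from $A_1=B_1=1$. The first update sets $A_1=\frac12$ and lowers $2F=A_1^2+B_1^2$ by $\frac34$. Each of the three terms in \eqref{eq:identity} receives $\frac14$ from this update. The surrogate argument accounts for two of them.
\end{enumerate}

\subsection{Methodology Comparison}

Table~\ref{tab:compare} sets the two proofs side by side. The earlier proof is already elementary, so the gain lies in the steps removed. We need no auxiliary objective, no minimizing property and no derivative to obtain the rate. Monotonicity needs no argument of its own. The final passage from the descent to the rate is the same as in \cite{hastie,sun}, and we claim no novelty for it.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
Stage & Proof in \cite{hastie,sun} & Present proof\\
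\hline
Auxiliary functions & surrogates, majorization, tightness & none\\
Fact used about the update & it minimizes the surrogate & its formula \eqref{eq:update}\\
Monotonicity & separate chain of inequalities & read off the identity\\
Size of the descent & Taylor expansion of the surrogate & expansion of squares\\
Outcome & lower bound & equality\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs, up to the final summation over $k$.}
\label{tab:compare}
\end{table}

\section{Conclusion}

We derived the convergence rate of VISTA from one expansion of the objective and one substitution. Taking $T=1$ and $\lambda_2=\lambda_3=0$ gives the corresponding bounds for softImpute-ALS, in the form analyzed in \cite[Algorithm 4.1]{hastie}.

Because the proof does not use minimality, it extends to relaxed steps of the kind studied in \cite{wen,oseledets}. Suppose that each factor moves by $\omega$ times the step prescribed by \eqref{eq:update}, where $0<\omega<2$. The substitution in Section~\ref{pf:identity} becomes $AH-ZB=DH/\omega$, which multiplies the terms $\lambda_1\alpha_k$ and $c_t\delta_{k,t}$ in \eqref{eq:identity} by $(2-\omega)/\omega$. Thus \eqref{eq:rate0} is unchanged, and \eqref{eq:rate1} holds with an extra factor $\omega/(2-\omega)$. We have not tested whether $\omega>1$ speeds up the reconstruction of real TEC videos.

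\section*{Supplement}
\appendix

\section{Proofs of the Results in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:identity}}\label{pf:identity}

\begin{proof}
Consider an update of $A_t$. Omit the subscript $t$, and put $H=cB^\top B+\lambda_1I$. The terms of $2F$ that involve $A$ are
\[
\|P(M-X)\|^2+\lambda_2\sum_{s\in N}\|M-M_s\|^2+\lambda_3\|M-Y\|^2+\lambda_1\|A\|^2 .
\]
By \eqref{eq:Z}, the residuals satisfy $P(M-X)+\lambda_2\sum_{s\in N}(M-M_s)+\lambda_3(M-Y)=cM-Z$.

Subtracting any matrix $D$ from $A$ subtracts $E=DB^\top$ from $M$. Applying $\|U\|^2-\|U-V\|^2=2\ip UV-\|V\|^2$ to each term gives
\begin{align}
2F(A)-2F(A-D)
&=2\ip{cM-Z}{E}+2\lambda_1\ip AD-\|P(E)\|^2-(c-1)\|E\|^2-\lambda_1\|D\|^2\notag\\
&=2\ip{AH-ZB}{D}-\ip{DH}{D}+\|P^\perp(E)\|^2 .\label{eq:expand}
\end{align}
The second line uses $\ip UE=\ip{UB}{D}$ and $\|P(E)\|^2=\|E\|^2-\|P^\perp(E)\|^2$.

Now take $D=A-A^+$. The update \eqref{eq:update} reads $A^+H=ZB$, so $AH-ZB=DH$, and
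\[
2F(A)-2F(A^+)=\ip{DH}{D}+\|P^\perp(E)\|^2=\lambda_1\|D\|^2+c\|E\|^2+\|P^\perp(E)\|^2\ \ge\ 0 .
\]
Transposing every frame exchanges the roles of $A$ and $B$ in \eqref{eq:F} and \eqref{eq:update}. Hence the same formula holds for an update of $B$, with $D=B-B^+$ and $E=AD^\top$. In iteration $k$, the factor $A_t$ is updated while $B_t=B_t^{(k)}$, and $B_t$ is updated while $A_t=A_t^{(k+1)}$. Adding the $2T$ decreases gives \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

\begin{proof}
Since $\Delta_1+\dots+\Delta_K=F_1-F_{K+1}\le K\varepsilon_K$, some $k\le K$ has $\Delta_k\le\varepsilon_K$. For this $k$, the identity \eqref{eq:identity} and $c_t\ge\kappa$ give $\kappa\beta_k+\lambda_1\alpha_k\le2\varepsilon_K$.

We have $\|DB^\top\|^2=\operatorname{tr}(DB^\top BD^\top)$ and $\|AD^\top\|^2=\operatorname{tr}(DA^\top AD^\top)$, so the eigenvalue assumption gives $l^L\alpha_k\le\beta_k\le l^U\alpha_k$. Therefore
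\[
(\kappa l^L+\lambda_1)\,\alpha_k\le\kappa\beta_k+\lambda_1\alpha_k\le2\varepsilon_K,
\qquad
(\kappa l^U+\lambda_1)\,\beta_k\le l^U(\kappa\beta_k+\lambda_1\alpha_k)\le2\,l^U\varepsilon_K .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{pf:limit}

\begin{proof}
Every factor has squared norm at most $2F_1/\lambda_1$, so the iterates are bounded. By \eqref{eq:identity}, $\alpha_k\le2\Delta_k/\lambda_1\to0$. Each collection of factors visited during iteration $k$ lies within distance $\sqrt{\alpha_k}$ of the $k$-th iterate. Along a convergent subsequence of iterates, all these collections therefore have the same limit.

Both sides of \eqref{eq:update} are continuous in the factors. In the notation of Section~\ref{pf:identity}, it follows that $AH=ZB$ at the limit, for every $t$. At this point \eqref{eq:expand} becomes
\[
F(A-D)+\tfrac12\|P^\perp(DB^\top)\|^2=F(A)+\tfrac12\ip{DH}{D}\qquad\text{for all }D .
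\]
Thus $F(A-D)$ has no term linear in $D$, and $\nabla_AF=0$. The left side is $\tilde Q(A-D)$ and $H$ is positive definite, so $D=0$ is its unique minimizer. Transposition gives the same conclusions for each $B_t$.
\end{proof}

\end{document}
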